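\documentclass[10pt,a4paper,conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsfonts}

\def\calA{{\cal A}}
\def\calX{{\cal X}}
\def\calY{{\cal Y}}
\def\calZ{{\cal Z}}
\def\bx{\mathbf{x}}
\def\bX{\mathbf{X}}
\def\by{\mathbf{y}}
\def\bY{\mathbf{Y}}
\def\bz{\mathbf{z}}
\def\bE{\mathbf{E}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\begin{document}

\title{A Short Proof of the Markov Lemma\\ for Countable Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho proved a Markov lemma for unified typicality on countable alphabets,
assuming finite joint entropy and a uniform bound on the conditional second
moments of $\log p(X|y)$. This paper gives a short, self-contained proof.
Every quantity in the definition of unified typicality is at most one
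weighted variational distance, and the mean of this distance can be bounded
directly. Markov's inequality then gives the result. Finite joint entropy is
still assumed, but the second moment condition is weakened to a uniform
bound on the entropies $H(X|Y=y)$.
\end{abstract}

\section{Introduction}
Berger's Markov lemma \cite{Berger} is a basic tool for achievability proofs
in multiterminal source coding. For a Markov chain $X-Y-Z$, it says that if
$(\by,\bz)$ is typical and $\bX$ is generated from $\by$ by the channel
$p(x|y)$, then $(\bX,\by,\bz)$ is typical with high probability. The original
version concerns strong typicality on finite alphabets. On a countably
infinite alphabet entropy is discontinuous \cite{Discont}, so closeness of
letter frequencies does not imply closeness of entropies. The unified
typicality of Ho and Yeung \cite{HoYeung} therefore constrains the empirical
entropies as well as the divergence.

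Ho \cite{Ho} established the Markov lemma for unified typicality, and it has
since been applied to common randomness generation \cite{Labidi}. His proof,
the only earlier one known to us, goes through seven lemmas and an auxiliary
theorem. It shows separately that the type and the log-likelihood
concentrate. It then uses lower semicontinuity of conditional entropy twice,
first to separate divergence from entropy and then to reach the marginals.
Mitran \cite{Mitran} and Jeon \cite{Jeon} obtained Markov lemmas on more
general alphabets for other notions of typicality. These are defined by weak
convergence and by finite lists of test functions, respectively, rather than
by empirical entropies.

In this paper, we weight the variational distance by $\log(e/p)$, where $p$
is the probability of the letter. An elementary inequality shows that this
distance dominates the divergence and all the entropy differences at once.
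It then remains to bound one expectation. Neither semicontinuity nor a
concentration bound for the log-likelihood is needed. As a result, for
sources of finite entropy, Ho's second moment condition can be replaced by
the corresponding first moment condition.

Section~\ref{se:unified} recalls the definitions. The theorem is stated in
Section~\ref{se:markov}, two lemmas on the weighted distance are given in
Section~\ref{se:lemmas}, and the proof is completed in
Section~\ref{se:proof}. Logarithms are binary, $0\log 0=0$, and
$t^+=\max\{t,0\}$.

\section{Unified Typicality}\label{se:unified}
Let $P_{XYZ}=\{p(xyz)\}$ be a distribution of finite entropy on a product
$\calX\times\calY\times\calZ$ of finite or countably infinite alphabets. We
write $X-Y-Z$ if $p(xyz)=p(x|y)p(yz)$. The \emph{type} $Q_{XYZ}=\{q(xyz)\}$
of sequences $(\bx,\by,\bz)$ of length $n$ is given by
\[
q(xyz)=\frac1n\,\big|\{i:(x_i,y_i,z_i)=(x,y,z)\}\big|.
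\]
For a set $S$ of coordinates, $P_S$ and $Q_S$ denote the marginals. The
phrase ``$\bX$ is drawn $\sim\prod_i p(x_i|y_i)$'' means that
$X_1,\dots,X_n$ are independent and $X_i$ has distribution $p(\cdot|y_i)$.
Entropy and Kullback--Leibler divergence are denoted by $H$ and $D$.

\medskip
\begin{definition}[\cite{HoYeung,Ho}]
A triple $(\bx,\by,\bz)$ belongs to the unified jointly typical set
$U^n_{[XYZ]\gamma}$ if its type satisfies
\begin{equation}\label{eq:typical}
D(Q_{XYZ}\|P_{XYZ})+\sum_S|H(Q_S)-H(P_S)|\le\gamma,
\end{equation}
where $S$ runs over the seven nonempty subsets of $\{X,Y,Z\}$.
\end{definition}
\medskip

The set $U^n_{[YZ]\gamma}$ is defined in the same way, using
$D(Q_{YZ}\|P_{YZ})$ and the three nonempty subsets of $\{Y,Z\}$, and
likewise for $U^n_{[XZ]\gamma}$.

\section{Main Results}
\subsection{The Markov Lemma}\label{se:markov}
Put $h(y)=H(P_{X|Y=y})$. Our assumption on the channel is that, for some
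finite $K$,
\begin{equation}\label{eq:bounded}
h(y)\le K\quad\text{whenever }p(y)>0.
\end{equation}

\begin{theorem}\label{th:markov}
Suppose that $H(P_{XYZ})<\infty$, that $X-Y-Z$, and that \eqref{eq:bounded}
holds. For every $\gamma>0$ there are $\eta_0>0$ and $n_0$, depending only on
$\gamma$ and $P_{XYZ}$, with the following property. If $n\ge n_0$,
$0<\eta\le\eta_0$, $(\by,\bz)\in U^n_{[YZ]\eta}$, and $\bX$ is drawn
$\sim\prod_i p(x_i|y_i)$, then
\begin{equation}\label{eq:main}
\Pr\big\{(\bX,\by,\bz)\in U^n_{[XYZ]\gamma}\big\}\ge1-\gamma.
\end{equation}
\end{theorem}

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item[i)] Theorem~\ref{th:markov} contains \cite[Theorem~1]{Ho}. In place of
\eqref{eq:bounded}, that result assumes
$\sum_x p(x|y)(\log p(x|y))^2<C$ for a finite $C$ and all $y$. By the
Cauchy--Schwarz inequality, this gives \eqref{eq:bounded} with $K=\sqrt C$.
\item[ii)] Condition \eqref{eq:bounded} is strictly weaker. If $X$ is
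independent of $(Y,Z)$ and $p(x)$ is proportional to $1/(x\log^3x)$ for
integers $x\ge2$, then \eqref{eq:bounded} holds while the second moment is
infinite.
\item[iii)] Berger's form of the lemma follows as in
\cite[Corollary~2]{Ho}.
\end{itemize}

\medskip
\begin{corollary}
Let $P_{XYZ}$, $\gamma$, $n$ and $\eta$ be as in Theorem~\ref{th:markov}, and
let the pairs $(X_i,Y_i)$ be i.i.d.\ with distribution $P_{XY}$. Then
\[
\Pr\big\{(\bX,\bz)\in U^n_{[XZ]\gamma}\,\big|\,
(\bY,\bz)\in U^n_{[YZ]\eta}\big\}\ge1-\gamma
\]
for every $\bz$ for which the conditioning event has positive probability.
\end{corollary}
\medskip
\begin{IEEEproof}
Taking a marginal cannot increase divergence, so \eqref{eq:typical} implies
$(\bx,\bz)\in U^n_{[XZ]\gamma}$. Apply Theorem~\ref{th:markov} conditionally
on each possible value $\by$ of $\bY$ with $(\by,\bz)\in U^n_{[YZ]\eta}$, and
average over $\by$.
\end{IEEEproof}

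\subsection{Some Lemmas}\label{se:lemmas}
In this subsection, $P$ is any distribution of finite entropy on a finite
product of countable alphabets, $\calA$ is its support, and $Q$ is a
distribution supported on a finite subset of $\calA$. Sums over $a$ range over
$\calA$. Define
\[
W(Q,P)=\sum_a|q(a)-p(a)|\log\frac{e}{p(a)}.
\]
All the series below converge absolutely, because
\begin{equation}\label{eq:summable}
\sum_a p(a)\log\frac{e}{p(a)}=H(P)+\log e<\infty.
\end{equation}

Weighted variational distances are standard; see, e.g., \cite{BV}. The first
lemma uses a chord estimate of the kind behind reverse Pinsker inequalities
\cite{SV}. In place of a uniform bound on the likelihood ratio, we use the
trivial bound $1/p(a)$ at each letter.

\medskip
\begin{lemma}\label{lm:dominate}
We have $D(Q\|P)\le W(Q,P)$. Moreover, for every nonempty set $S$ of
coordinates,
\[
|H(Q_S)-H(P_S)|\le W(Q,P).
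\]
\end{lemma}
\begin{IEEEproof}
Fix numbers $p\in(0,1]$ and $q\in[0,1]$. The function $f(t)=t\log(t/p)$ is
convex on $[0,1]$, and $f(0)=f(p)=0$. Hence every chord with an endpoint at
$p$ has slope between $0$ and $f'(1)=\log(e/p)$. So for some
$\theta\in[0,\log(e/p)]$,
\[
q\log\frac qp=\theta\,(q-p).
\]
Subtracting this from $(q-p)\log(1/p)$ gives
\[
-q\log q+p\log p=\Big(\log\frac1p-\theta\Big)(q-p).
\]
Both right sides are at most $|q-p|\log(e/p)$ in absolute value. Summing over
the letters shows that $D(Q\|P)$ and $|H(Q)-H(P)|$ are at most $W(Q,P)$.

Now apply the entropy bound to $Q_S$ and $P_S$. If $a_S$ denotes the
projection of $a$, the triangle inequality and $p_S(a_S)\ge p(a)$ give
\begin{align*}
|H(Q_S)-H(P_S)|&\le W(Q_S,P_S)\\
&\le\sum_a|q(a)-p(a)|\log\frac{e}{p_S(a_S)}\\
&\le W(Q,P).
\end{align*}
\end{IEEEproof}

The second lemma is Scheff\'e's device \cite{Scheffe} with weights. It
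involves the cross entropy
\begin{equation}\label{eq:cross}
L(Q,P)=\sum_a q(a)\log\frac1{p(a)}=D(Q\|P)+H(Q),
\end{equation}
which is linear in $Q$.

\medskip
\begin{lemma}\label{lm:split}
We have
\begin{align*}
W(Q,P)={}&L(Q,P)-H(P)\\
&+2\sum_a(p(a)-q(a))^+\log\frac{e}{p(a)}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Multiply $|q-p|=(q-p)+2(p-q)^+$ by $\log(e/p)$, sum over the letters, and use
$\sum_a(q(a)-p(a))=0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:markov}}\label{se:proof}
We take expectations in Lemma~\ref{lm:split}. The mean and variance of a
letter frequency are computed as in \cite{Berger,Ho}, and Pinsker's
inequality is used as in \cite{Ho}.

Write $P=P_{XYZ}$, let $Q$ be the type of $(\bX,\by,\bz)$, and put
$\delta=\sqrt{2\eta}+1/\sqrt n$. The marginal $Q_{YZ}$ is not random, and
\begin{equation}\label{eq:input}
D(Q_{YZ}\|P_{YZ})+|H(Q_{YZ})-H(P_{YZ})|\le\eta.
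\end{equation}
In particular $p(y_iz_i)>0$ for all $i$. Thus, with probability one, $Q$ is
supported on a finite subset of the support of $P$, and both lemmas apply.
By Pinsker's inequality \cite{Cover},
\begin{equation}\label{eq:pinsker}
\sum_{yz}|q(yz)-p(yz)|\le\sqrt{2D(Q_{YZ}\|P_{YZ})}\le\sqrt{2\eta}.
\end{equation}

For $a=(x,y,z)$, the frequency $q(a)$ is an average of $n$ independent
indicators, so its variance is at most $1/n$. Its mean is $p(x|y)q(yz)$,
which by \eqref{eq:pinsker} is within $\sqrt{2\eta}$ of
$p(x|y)p(yz)=p(a)$. Hence $\bE|q(a)-p(a)|\le\delta$. Since also $q(a)\ge0$,
\begin{equation}\label{eq:deficit}
\bE(p(a)-q(a))^+\le\min\{p(a),\delta\}.
\end{equation}

Next, $\bE q(a)=p(x|y)q(yz)$ and $p(a)=p(x|y)p(yz)$ give
\begin{align*}
\bE L(Q,P)&=L(Q_{YZ},P_{YZ})+\sum_{yz}q(yz)h(y),\\
H(P)&=H(P_{YZ})+\sum_{yz}p(yz)h(y).
\end{align*}
Subtracting, and using \eqref{eq:cross} and \eqref{eq:input}, we get
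\begin{equation}\label{eq:linear}
\bE L(Q,P)-H(P)\le\eta+\sum_{yz}(q(yz)-p(yz))h(y).
\end{equation}
The last sum is at most $K\delta$ by \eqref{eq:bounded} and
\eqref{eq:pinsker}.

Substituting \eqref{eq:deficit} and \eqref{eq:linear} into
Lemma~\ref{lm:split} yields
\begin{equation}\label{eq:mean}
\bE W(Q,P)\le\eta+K\delta+2\sum_a\min\{p(a),\delta\}\log\frac e{p(a)}.
\end{equation}
The right side does not depend on $(\by,\bz)$. By \eqref{eq:summable} and
dominated convergence, it tends to $0$ as $(\eta,1/n)\to(0,0)$. Choose
$\eta_0$ and $n_0$ so that it is at most $\gamma^2/8$ whenever
$\eta\le\eta_0$ and $n\ge n_0$. By Lemma~\ref{lm:dominate}, each of the eight
terms in \eqref{eq:typical} is at most $W(Q,P)$. Markov's inequality now
gives
\begin{align*}
\Pr\big\{(\bX,\by,\bz)\notin U^n_{[XYZ]\gamma}\big\}
&\le\Pr\{W(Q,P)>\gamma/8\}\\
&\le\frac8\gamma\,\bE W(Q,P)\le\gamma.
\end{align*}
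This proves the theorem.\hfill$\blacksquare$

\medskip\noindent\textbf{Remark:}
Condition \eqref{eq:bounded} was used only to bound the sum in
\eqref{eq:linear}, but it cannot simply be deleted. Let $Z$ be constant, let
$p(y)=2^{-y}$ for $y=1,2,\dots$, and, given $Y=y$, let $X$ be uniform on
$2^{y^2}$ points. Then $\log(1/p(xyz))=y+y^2$ on the support, and
$H(P)=\bE Y+\bE Y^2=2+6=8$.

By the strong law of large numbers, there is a sequence $y_1,y_2,\dots$ whose
letter frequencies tend to $p(y)$ and along which the averages of $y_i$ and
$y_i^2$ tend to $2$ and $6$. For $n=k^2$, take $\by=(y_1,\dots,y_{n-1},k)$.
As $k\to\infty$, the frequencies and the first average keep their limits,
while the second average tends to $7$. Lemma~\ref{lm:split} and dominated
convergence give $W(Q_{YZ},P_{YZ})\to0$. So by Lemma~\ref{lm:dominate},
$(\by,\bz)\in U^n_{[YZ]\eta}$ for any fixed $\eta>0$ and all large $k$.
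However, $D(Q\|P)+H(Q)-H(P)=L(Q,P)-8$ almost surely depends only on $\by$, and
it tends to $1$. For $\gamma=1/2$ and large $k$, the probability in
\eqref{eq:main} is therefore zero.

\section{Conclusion}
The Markov lemma for unified typicality follows from a first moment bound on
one weighted variational distance. The proof covers every Markov chain
$X-Y-Z$ on countable alphabets with finite joint entropy and uniformly bounded
$H(X|Y=y)$, and hence every case of Ho's theorem. It also bounds the failure
probability explicitly, at every block length, by $8/\gamma$ times the right
side of \eqref{eq:mean}.

\end{document}
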